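# Too Many Modes: Limits of Data Assimilated Sparse DEIM for Periodic Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data assimilated sparse DEIM (DAS-DEIM) tracks a dynamical system from $n$ point sensors using $m>n$ modes. Modes are cheap, so it is tempting to use as many as possible. Here, we study the limit $m\to\infty$ for a class of periodic parabolic equations that includes cubic reaction–diffusion and Navier–Stokes equations. We use Fourier modes and noise-free data from a smooth solution. The outcome is governed by the ratio $n/\log m$ in two dimensions and $n/m^{1/3}$ in three. For sensors on a uniform grid, the estimate tends to the model run without data if this ratio tends to zero, and to a nudging scheme with an explicit gain if it has a finite positive limit. Both statements hold on finite time intervals on which the limiting solution is regular. For a bistable equation, a small ratio causes permanent failure wherever the sensors are placed. Finally, for cubic reaction–diffusion and two-dimensional Navier–Stokes equations, we prove that a change of inner product lets one sufficiently dense sensor set work for all large $m$.

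## 1. Introduction

The discrete empirical interpolation method (DEIM) [6] reconstructs a state from point measurements as a combination of prescribed modes. Farazmand [11] extended it to the case of fewer sensors than modes. His sparse DEIM (S-DEIM) adds a kernel vector, which vanishes at the sensors. His DAS-DEIM algorithm evolves this vector by projecting the governing equation onto the kernel.

The method is attractive because sensors are expensive and modes are not. Indeed, the error bound in [11] improves with the number of modes, provided that the kernel vector is close to optimal. However, the equation for the kernel vector also depends on the basis. This raises a basic question: *what does DAS-DEIM compute when the number of modes becomes large?*

We answer it for parabolic equations on the torus in dimensions $d=2,3$, with Fourier modes and exact observations of a smooth solution. A large basis can match the data with narrow spikes, which have little effect on the rest of the field. The strength of one sensor turns out to be $1/G$, where $G\asymp\log m$ for $d=2$ and $G\asymp m^{1/3}$ for $d=3$. Our main results are the following.

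1. **Loss of the data.** For reaction–diffusion equations, suppose that $n\le G$ and that the optimal S-DEIM reconstruction is accurate in $H^1$. On finite time intervals, DAS-DEIM then differs from a smooth model run without data by $O(\sqrt{n/G})$, plus a multiple of the optimal reconstruction error. This holds for every sensor placement (Theorem 1).
2. **Emergence of nudging.** Suppose that the sensors are well separated and that their counting measure, divided by $G$, tends to $\mu$. Then DAS-DEIM tends to nudging with gain $\nu\mu$, where $\nu$ is the diffusivity, for as long as the nudged solution is regular (Theorem 2).
3. **The largest usable basis.** In a bistable example, sufficiently many evenly spread sensors recover the state with up to $\exp(cn)$ modes for $d=2$, and $cn^3$ modes for $d=3$. Beyond $\exp(Cn)$ or $Cn^3$ modes, every placement fails for all time from the default initial guess (Theorems 3 and 5). For the Allen–Cahn equation with gridded sensors we find the sharp constant (Theorem 6).
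4. **A remedy.** With the $H^1$ inner product, one sufficiently dense sensor set works for all large $m$. We prove this for cubic reaction–diffusion and two-dimensional Navier–Stokes equations (Theorem 4).

### 1.1. Related work

The convergence theorem in [11] assumes that the attractor lies in the span of the modes and that the projected vector field is contracting. It does not relate the latter condition to $m$ and $n$. A later paper [12] replaces the kernel equation with a recurrent network, partly because convergence is not guaranteed. Klishin et al. [16] explain a peak in the DEIM error near $m=n$, caused by noise and truncation. The failure found here occurs for $m\gg n$ and needs neither.

For the theory of nudging we refer to Azouani et al. [2]. Diegel et al. [8] treat finite element nudging with arbitrarily large gain, which is close to imposing the data exactly. They assume an $H^1$ interpolation inequality, and remark that its constant can deteriorate under mesh refinement for nodal data. Related losses are familiar from discrete Sobolev inequalities [4]. A deteriorating sufficient condition does not show that a method fails, nor what it computes instead. Those are the questions we settle for DAS-DEIM.

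The mechanism comes from homogenization. Many small holes produce a zeroth-order term in the Laplace equation [7, 17] and a friction term in the Navier–Stokes equations [1]. Many point interactions, which can be constructed with a Fourier cutoff [3], produce a potential in the Schrödinger equation [13]. The closest recent result is that of Cafiero et al. [5], whose separation hypothesis is essentially the one in our Theorem 2. Our constraints act on trigonometric polynomials, for which the usual local cutoffs are unavailable. Lemma 3 supplies a replacement that needs no separation. It builds on the dimension count behind leverage score bounds for sparse exponential sums (see [10]).

### 1.2. Outline

Section 2 describes the set-up. Section 3 identifies the limit of many modes. Section 4 treats convergence to the true state and the modified method. Section 5 contains two analytical examples, and section 6 concludes.

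## 2. Preliminaries and set-up

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$. We consider two state spaces:

- **Case (R):** $H=L^2(\mathbb T^d;\mathbb R^q)$.
- **Case (S):** $H$ consists of the divergence-free fields in $L^2(\mathbb T^d;\mathbb R^d)$, and $q=d$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ pairing and norm. The orthogonal projection $\Pi$ onto $H$ has Fourier symbol $\Pi(k)=I$ in case (R). In case (S), $\Pi(k)=I-kk^\top/|k|^2$ and $\Pi(0)=I$. Let $A=I-\Delta$, and let $H^s$ be the completion of the trigonometric polynomials in $H$ under $\|w\|_s=\|A^{s/2}w\|$. Positive constants $C,c$ never depend on the number of modes, or on the number or positions of the sensors.

### 2.1. Governing equation

The true state solves
$$\partial_tu=f(u):=-\nu Au+F(u),\qquad \nu>0.\tag{2.1}$$

**Assumption 1.** The map $F:H^1\to H^{-1}$ has the following property. For each $B$ there is $C_B$ such that, for $\|a\|_1,\|b\|_1\le B$ and all $\theta\in H^1$,
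$$\langle F(a+\theta)-F(a),\theta\rangle\le\tfrac\nu4\|\theta\|_1^2+C_B\|\theta\|^2,\qquad \|F(a)-F(b)\|_{-1}\le C_B\|a-b\|_{L^4}.$$

This covers the scalar equation $\partial_tu=\nu\Delta u+p(u)$, where $p$ is a cubic with negative leading coefficient. Indeed, $p'$ is bounded above, $H^1\subset L^6$, and $L^{6/5}\subset H^{-1}$.

It also covers the Navier–Stokes equations, for which $F(u)=\nu u+\Pi(g_0-u\cdot\nabla u)$ with $g_0\in L^2$. The first inequality follows from $|\langle\theta\cdot\nabla a,\theta\rangle|\le B\|\theta\|_{L^4}^2$ and
$$\|\theta\|_{L^4}\le C\|\theta\|^{1/4}\|\theta\|_1^{3/4}.\tag{2.2}$$
The second follows from $u\cdot\nabla u=\nabla\cdot(u\otimes u)$.

By a *solution* we mean one in $C([0,T];H^1)\cap C^1([0,T];H^{-1})$. We call it *smooth* if it lies in $C([0,T];H^3)\cap C^1([0,T];H)$. The true state $u$ is always assumed smooth.

### 2.2. DAS-DEIM with Fourier modes

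Let $P_K$ denote $\Pi$ followed by truncation to the frequencies $|k|\le K$. Its range $V_K$ has dimension $m\asymp K^d$, and we assume $K\ge2$. Let $\Phi:\mathbb R^m\to V_K$ be an orthonormal basis.

The sensors form a set $X=\{x_1,\dots,x_n\}$, and each records all $q$ components. We write
$$S^\top g=(g(x_j))_{j=1}^n,\qquad S\mathbf c=\sum_j\mathbf c_j\delta_{x_j}.$$
The *separation* $\rho$ is the least distance between two sensors, with $\rho=1$ if $n=1$. Note that $n\le C\rho^{-d}$. The *fill distance* is $h=\max_x\operatorname{dist}(x,X)$.

The kernel is $W=\{w\in V_K:S^\top w=0\}$, and $\mathbb P$ is the orthogonal projection onto it. The DEIM operator is $\mathbb D=\Phi(S^\top\Phi)^+S^\top$. Thus $\mathbb Dg$ is the least-norm element of $V_K$ that agrees with $g$ on $X$, whenever one exists. On $V_K$ we have $\mathbb D+\mathbb P=I$.

**Definition 1 (DAS-DEIM [11]).** Given an initial guess $v_0\in H^1$, the DAS-DEIM estimate is
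$$\tilde u=\mathbb Du+w,\qquad \dot w=\mathbb Pf(\tilde u),\qquad w(0)=\mathbb Pv_0.\tag{2.3}$$

This is the kernel ODE of [11], with integrals in place of sums over a fine grid. It uses $u$ only through the observations $S^\top u$. The default guess in [11] is $v_0=0$.

The optimal kernel vector gives the reconstruction $u^\star=\mathbb Du+\mathbb Pu$ [11]. Its error is
$$\eta:=u^\star-u=(\mathbb D-I)(u-P_Ku).$$
The remaining error $e=\tilde u-u^\star$ lies in $W$ and satisfies
$$\dot e=\mathbb P[f(u^\star+e)-f(u)],\qquad e(0)=\mathbb P(v_0-u(0)).\tag{2.4}$$
If $\|u\|_1,\|u^\star\|_1\le B$, Assumption 1 gives
$$\tfrac12\tfrac{d}{dt}\|e\|^2+\tfrac{3\nu}4\|e\|_1^2\le C_B\|e\|^2+C\|\eta\|_1\|e\|_1.\tag{2.5}$$
In particular, $\tilde u$ exists as long as $u$ does.

### 2.3. Gram matrices of the sensors

Define $\beta$ by $\int_{|\xi|\le1}\Pi(\xi)\,d\xi=\beta I$. It is the volume of the unit ball in case (R), and $1-1/d$ times that volume in case (S). The quantity $G$ of the introduction is
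$$G_K=\frac{\beta}{2\pi^2}\log K\quad(d=2),\qquad G_K=\frac{3\beta}{4\pi^2}K\quad(d=3).$$
For $2\le R\le K$, define the matrix $M_{R,K}=S^\top A^{-1}(P_K-P_R)S$. The first estimate below is a standard inequality of Ingham type [15].

**Lemma 1.** *For every $\epsilon\in(0,1]$ there is $C_\epsilon$ such that*
$$\Big|\|P_rS\mathbf c\|^2-\beta r^d|\mathbf c|^2\Big|\le(\epsilon r^d+C_\epsilon\rho^{-d})|\mathbf c|^2\qquad(r>0),\tag{2.6}$$
$$\|M_{R,K}-G_KI\|\le C(\epsilon G_K+G_R)+C_\epsilon\rho^{-d}R^{-2}.\tag{2.7}$$

*Proof.* The symbol $1_{|\xi|\le1}\Pi(\xi)$ is smooth away from the origin and the unit sphere. By modifying it near these sets, we obtain smooth, even, compactly supported symmetric symbols with
$$\sigma_-\le1_{|\xi|\le1}\Pi\le\sigma_+,\qquad \Big\|\int\sigma_\pm-\beta I\Big\|\le\epsilon/2.$$
Put $\hat{\mathbf c}(k)=\sum_j\mathbf c_j\exp(-2\pi ik\cdot x_j)$. Poisson summation gives
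$$\sum_k\hat{\mathbf c}(k)^*\sigma_\pm(k/r)\hat{\mathbf c}(k)=r^d\sum_{i,j}\sum_{l\in\mathbb Z^d}\mathbf c_i^\top\check\sigma_\pm\big(r(x_i-x_j+l)\big)\mathbf c_j.$$
The terms with $i=j$ and $l=0$ sum to $\beta r^d|\mathbf c|^2$, with error at most $\epsilon r^d|\mathbf c|^2/2$.

The set $X+\mathbb Z^d$ is $\rho$-separated and $\|\check\sigma_\pm(x)\|\le C_\epsilon|x|^{-d-1}$. By Schur's test, the other terms contribute at most $C_\epsilon r^d(r\rho)^{-d-1}|\mathbf c|^2$. This proves (2.6) when $r\rho$ exceeds a constant depending on $\epsilon$. Smaller $r$ are covered by the term $C_\epsilon\rho^{-d}$, because $\|P_rS\mathbf c\|$ increases with $r$.

Now let $|\mathbf c|=1$, $N(r)=\|P_rS\mathbf c\|^2$ and $\omega(r)=(1+4\pi^2r^2)^{-1}$. Summation by parts gives
$$\mathbf c^\top M_{R,K}\mathbf c=\omega(K)N(K)-\omega(R)N(R)-\int_R^KN(r)\omega'(r)\,dr.$$
With $\beta r^d$ in place of $N(r)$, the right-hand side equals
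$$\beta d\int_R^Kr^{d-1}\omega(r)\,dr=G_K-G_R+O(1).$$
By (2.6), this replacement costs at most $C\epsilon G_K+2C_\epsilon\rho^{-d}\omega(R)$. ∎

As a consequence, the optimal reconstruction is accurate once the basis resolves the sensors.

**Corollary 1.** *There is a constant $L$ such that, if $K\rho\ge L$, then $S^\top$ maps $V_K$ onto $\mathbb R^{qn}$ and*
$$\|\eta\|_1+\|\mathbb D(u-P_Ku)\|_1\le C\sqrt n\,K^{-2}\|u\|_3\le CK^{-1/2}\|u\|_3.$$

*Proof.* For large $L$, (2.6) gives $S^\top P_KS\ge\frac12\beta K^dI$. This proves surjectivity, and also
$$\|\mathbb Dg\|_1\le CK\|\mathbb Dg\|\le CK^{1-d/2}\sqrt n\,\|g\|_{L^\infty}.$$
For $g=u-P_Ku$ we have $\|g\|_{L^\infty}\le CK^{d/2-3}\|u\|_3$ and $\|g\|_1\le CK^{-2}\|u\|_3$. Finally, $n\le CK^d$. ∎

## 3. The limit of many modes

For a bounded function $\mu\ge0$, consider the nudging equation
$$\partial_tv=f(v)-\nu\,\Pi[\mu(v-u)],\qquad v(0)=v_0.\tag{3.1}$$
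When $\mu=0$ we call $v$ the *free run*, since it uses no observations.

Write $A_\mu g=Ag+\Pi(\mu g)$. Define $Q:H^{-1}\to W$ by
$$\langle AQg,w\rangle=\langle g,w\rangle\qquad\text{for all }w\in W.$$
Then $\|Qg\|_1\le\|g\|_{-1}$, and $QA$ is the $H^1$-orthogonal projection onto $W$. Our comparison lemma follows the elliptic projection technique of Wheeler [18].

**Lemma 2.** *Let $v$ solve (3.1) on $[0,T]$, put $E=v-u$, and let $\zeta\in C^1([0,T];W)$. Suppose that the $H^1$ norms of $u,v,\eta,\zeta$ are at most $B$. Then $\sup_{t\le T}\|\tilde u-v\|\le C\mathcal R$, where $C$ depends only on $B,T,\nu,F$, and*
$$\mathcal R=\sup_{t\le T}\Big(\|\eta\|_1+\|\zeta-E\|_{L^4}+\|\partial_t(\zeta-E)\|_{-1}+\|\zeta-QA_\mu E\|_1\Big).$$

*Proof.* Put $\theta=e-\zeta\in W$ and $b=u^\star+\zeta$. Then $\tilde u=b+\theta$ and $b-v=\eta+\zeta-E$. We combine (2.4) with $\partial_tE+\nu A_\mu E=F(v)-F(u)$ to obtain
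$$\tfrac12\tfrac d{dt}\|\theta\|^2+\nu\|\theta\|_1^2=\langle F(b+\theta)-F(b),\theta\rangle+\langle r,\theta\rangle,$$
where
$$r=F(b)-F(v)-\nu A\eta+\partial_t(E-\zeta)+\nu A(QA_\mu E-\zeta).$$
Assumption 1 gives $\|r\|_{-1}\le C\mathcal R$, and then $\frac d{dt}\|\theta\|^2\le C\|\theta\|^2+C\mathcal R^2$. The initial value $\theta(0)=\mathbb P(E(0)-\zeta(0))$ has norm at most $\mathcal R$. The claim follows from Grönwall's inequality and $\tilde u-v=\theta+(b-v)$. ∎

### 3.1. Arbitrary sensor placement

Clustered sensors effectively measure derivatives, and their Gram matrix can be arbitrarily ill-conditioned. The next lemma avoids that matrix.

**Lemma 3 (Band-limited cutoff).** *Let $K\ge4$ and let $X$ be any set of $n$ points. There is a real scalar trigonometric polynomial $\psi$, with frequencies $|k|\le K/2$, such that*
$$0\le\psi\le1,\qquad \psi=1\text{ on }X,\qquad \|\psi\|_1^2\le Cn/G_K.$$

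*Proof.* For $r\ge1$, the real scalar polynomials with frequencies $|k|\le r$ form a space of dimension $m_r\asymp r^d$. Let $D_x$ represent evaluation at $x$ in this space, so that $\|D_x\|^2=m_r$ for every $x$. Take an orthonormal basis $\{\phi_i\}$ of $\operatorname{span}\{D_{x_1},\dots,D_{x_n}\}$ and put
$$\psi_r=\frac1{m_r}\sum_i\phi_i^2.$$
The sum $\sum_i\phi_i(x)^2$ is the squared norm of the projection of $D_x$ onto this span. Hence $0\le\psi_r\le1$, and $\psi_r=1$ on $X$. Moreover, $\psi_r$ has frequencies $|k|\le2r$ and
$$\|\psi_r\|^2\le\int\psi_r\le n/m_r\le Cnr^{-d}.$$

If $d=3$, take $\psi=\psi_{K/4}$. Then $\|\psi\|_1^2\le CK^2\|\psi\|^2\le Cn/K$.

If $d=2$, we average over scales. For $r\le r'$,
$$|\langle A\psi_r,\psi_{r'}\rangle|\le Cr^2\|\psi_r\|\|\psi_{r'}\|\le Cn\,r/r'.$$
Let $\ell=\lfloor\log_2K\rfloor-1$ and $\psi=\ell^{-1}\sum_{i=0}^{\ell-1}\psi_{2^i}$. Then
$$\|\psi\|_1^2\le Cn\ell^{-2}\sum_{i,j}2^{-|i-j|}\le Cn/\log K.\qquad∎$$

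**Theorem 1 (Loss of the data).** *Consider case (R) under Assumption 1, and suppose that the free run $v$ is smooth on $[0,T]$. Let $K\ge4$ and $n\le G_K$. For every placement of the sensors with $\sup_{t\le T}\|\eta\|_1\le1$,*
$$\sup_{t\le T}\|\tilde u-v\|\le C\Big(\sqrt{n/G_K}+\sup_{t\le T}\|\eta\|_1\Big).$$

*Proof.* Apply Lemma 2 with $\mu=0$ and $\zeta=(1-\psi)P_{K/2}E\in W$. Since $H^3\subset C^1$,
$$\|\zeta-E\|_1\le C(K^{-2}+\|\psi\|_1)\|E\|_3.$$
This also controls $\|\zeta-E\|_{L^4}$ and $\|\zeta-QAE\|_1=\|QA(\zeta-E)\|_1$, and it shows that $\|\zeta\|_1\le C$.

Next, $\|\psi g\|_{-1}\le C\|\psi g\|_{L^{6/5}}\le C\|\psi\|_{L^3}\|g\|$. Therefore
$$\|\partial_t(\zeta-E)\|_{-1}\le C(K^{-1}+\|\psi\|_1)\|\partial_tE\|.$$
Lemma 3 and $K^{-1}\le CG_K^{-1/2}$ complete the proof. ∎

**Remark 1.** We have $\eta=0$ if $u(t)\in V_K$, and $\|\eta\|_1=O(K^{-1/2})$ if $K\rho\ge L$. In both situations an accurate kernel vector exists, and $\tilde u$ matches every observation exactly. Nevertheless, when $n/G_K\to0$, the limit of $\tilde u$ does not depend on the observations.

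### 3.2. Emergence of nudging

We now allow both cases (R) and (S). Let $K\to\infty$ along a sequence, with sensor sets that may depend on $K$. We assume that
$$\rho^{-d}\le C_0G_K,\qquad \frac1{G_K}\sum_{j=1}^n\delta_{x_j}\rightharpoonup\mu\quad\text{weakly as measures}.\tag{3.2}$$
The first condition implies $n\le CG_K$, so the second always holds along a subsequence. A ball of radius $r$ contains at most $C(1+r^dG_K)$ sensors. Hence $\mu$ has a bounded density, which we also denote by $\mu$.

**Lemma 4.** *Under (3.2), $\|QA_\mu\varphi-\varphi\|\to0$ for every trigonometric polynomial $\varphi\in H$.*

*Proof.* For fixed $R\ge2$, put $\varepsilon_{R,K}=\|M_{R,K}/G_K-I\|$ and $\varepsilon_R=\limsup_K\varepsilon_{R,K}$. By (2.7), $\varepsilon_R\le C\epsilon+C_\epsilon C_0R^{-2}$ for every $\epsilon$. Thus $\varepsilon_R\to0$ as $R\to\infty$.

Take $R$, and then $K$, so large that $\varepsilon_{R,K}\le1/2$ and $\varphi\in V_K$. Define
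$$\mathbf c=M_{R,K}^{-1}S^\top\varphi,\qquad \mathbf c^0=G_K^{-1}S^\top\varphi,\qquad z=A^{-1}(P_K-P_R)S\mathbf c.$$
The constants below are independent of $R$. Since $n\le CG_K$,
$$|\mathbf c|\le CG_K^{-1/2},\qquad |\mathbf c-\mathbf c^0|\le C\varepsilon_{R,K}G_K^{-1/2}.$$
Hence $\|z\|_1^2=\mathbf c^\top M_{R,K}\mathbf c\le C$. All frequencies of $z$ exceed $R$, so $\|z\|\le C/R$.

By construction $S^\top z=S^\top\varphi$, so $\varphi-z\in W$. Every $w\in W$ satisfies $\langle P_KS\mathbf c,w\rangle=\mathbf c\cdot S^\top w=0$. It follows that $\varphi-z=Q(A\varphi+P_RS\mathbf c)$, or equivalently
$$QA_\mu\varphi-\varphi=-z+Q\big[\Pi(\mu\varphi)-P_RS\mathbf c\big].\tag{3.3}$$

We split the bracket into three parts. First, $\|(\Pi-P_R)(\mu\varphi)\|_{-1}\le C/R$. Second, $P_R(\mu\varphi)-P_RS\mathbf c^0\to0$ as $K\to\infty$, by (3.2). Third, Lemma 1 gives, for any vector $\mathbf a$,
$$\|P_RS\mathbf a\|_{-1}^2\le\|P_2S\mathbf a\|^2+\mathbf a^\top M_{2,K}\mathbf a\le CG_K|\mathbf a|^2.$$
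In particular, $\|P_RS(\mathbf c^0-\mathbf c)\|_{-1}\le C\varepsilon_{R,K}$.

Substituting in (3.3), we obtain $\limsup_K\|QA_\mu\varphi-\varphi\|\le C(\varepsilon_R+1/R)$. Now let $R\to\infty$. ∎

**Theorem 2 (DAS-DEIM converges to nudging).** *Suppose that Assumption 1 and (3.2) hold, and that (3.1) has a solution $v$ on $[0,T]$. Then*
$$\lim_{K\to\infty}\ \sup_{t\le T}\|\tilde u(t)-v(t)\|=0.$$

*Proof.* Condition (3.2) implies $K\rho\to\infty$, so $\sup_t\|\eta\|_1\to0$ by Corollary 1. Fix $J$ and apply Lemma 2 with $\zeta=QA_\mu P_JE$. With constants independent of $J$ and $K$,
$$\|\zeta\|_1\le C\|E\|_1,\qquad \|\zeta-QA_\mu E\|_1\le C\|E-P_JE\|_1.$$
Since $V_J$ is finite-dimensional, Lemma 4 shows that $\zeta\to P_JE$ in $C^1([0,T];H)$. By (2.2), the convergence also holds in $C([0,T];L^4)$. Therefore
$$\limsup_{K\to\infty}\mathcal R\le C\sup_{t\le T}\big(\|(I-P_J)E\|_1+\|(I-P_J)\partial_tE\|_{-1}\big).$$
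The ranges of $E$ and $\partial_tE$ are compact in $H^1$ and $H^{-1}$, respectively. Hence the right-hand side tends to zero as $J\to\infty$. ∎

For a uniform grid of sensors with $n/G_K\to\gamma<\infty$, condition (3.2) holds with $\mu\equiv\gamma$. Although DAS-DEIM has no gain parameter, it then behaves like nudging with the gain in Table 1. Adding modes lowers this gain.

**Table 1.** The effective gain $\nu n/G_K$.

| | $d=2$ | $d=3$ |
|---|---|---|
| Reaction–diffusion | $2\pi\nu n/\log K$ | $\pi\nu n/K$ |
| Navier–Stokes | $4\pi\nu n/\log K$ | $3\pi\nu n/(2K)$ |

With fixed sensors, the loss of the data is not specific to Fourier modes.

**Corollary 2.** *Fix the sensors. Replace $V_K$ with any increasing sequence of finite-dimensional spaces whose union is a dense subspace of $H^2$. Suppose that Assumption 1 holds, that the free run $v$ exists on $[0,T]$, and that $\sup_{t\le T}\|u^\star-u\|_1\to0$. Then $\sup_{t\le T}\|\tilde u-v\|\to0$.*

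*Proof.* For Fourier modes, Lemma 4 applies with $\mu=0$. Since $\|QA\varphi\|_1\le\|\varphi\|_1$, it gives $QA\varphi\to\varphi$ in $H^1$. Thus $Y=\{w\in H^2:S^\top w=0\}$ is dense in $H^1$.

The space $Y$ is closed and has finite codimension in $H^2$, so every dense subspace of $H^2$ meets it in a dense subset of $Y$. Consequently, the kernels of the new spaces have dense union in $H^1$, and their projections satisfy $QA\varphi\to\varphi$. Together with $\sup_t\|\eta\|_1\to0$, this is all that the proofs of Lemma 2 and Theorem 2 require of the basis. ∎

## 4. Convergence to the true state

We next show that a large ratio $n/G_K$ suffices for evenly spread sensors. The second inequality below is classical in the theory of determining nodes [14, 2].

**Lemma 5.** *Every $w\in W$ satisfies*
$$\|w\|^2\le C(h^2+h^dG_K)\|w\|_1^2,\qquad \|w\|_1\le Ch\|w\|_2.$$

*Proof.* Let $X'$ be a maximal $h$-separated subset of $X$. The balls of radius $2h$ about $X'+\mathbb Z^d$ cover $\mathbb R^d$ with bounded overlap. We apply the scaled embedding $H^2\subset C^0$ and Poincaré's inequality on each ball. For $g\in H^2$, this gives
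$$\|g\|^2\le C\Big(h^d\sum_{x\in X'}|g(x)|^2+h^2\|g\|_1^2+h^4\|g\|_2^2\Big).\tag{4.1}$$
Take $g=w$ and use $\|w\|_1^2\le\|w\|\|w\|_2$. We obtain $\|w\|\le Ch^2\|w\|_2$, and hence the second inequality.

For the first, take $g=P_Rw$ with $R=2/h>2$. Then $\|w-g\|\le Ch\|w\|_1$ and $h\|g\|_2\le C\|w\|_1$. If $R\ge K$, the sum in (4.1) vanishes. Otherwise, let $M'_{R,K}$ be the matrix of section 2.3 for $X'$. By duality and (2.7),
$$\sum_{x\in X'}|g(x)|^2=\sum_{x\in X'}|(w-g)(x)|^2\le\|M'_{R,K}\|\,\|w\|_1^2\le CG_K\|w\|_1^2.$$
Here we used $h^{-d}R^{-2}\le R^{d-2}\le CG_K$. Substitution in (4.1) completes the proof. ∎

**Theorem 3.** *Suppose that Assumption 1 holds and that $\|u\|_1,\|u^\star\|_1\le B$ for all $t\ge0$. There is $\tau_0=\tau_0(B,\nu,F)>0$ such that, if $\tau:=h^2+h^dG_K\le\tau_0$, then*
$$\|\tilde u(t)-u(t)\|\le\exp(-c\nu t/\tau)\|v_0-u(0)\|+C\sup_{s\le t}\|\eta(s)\|_1.$$

*Proof.* For small $\tau_0$, Lemma 5 gives $C_B\|e\|^2\le\frac\nu4\|e\|_1^2$. Then (2.5) and Young's inequality yield
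$$\tfrac d{dt}\|e\|^2\le-\tfrac\nu2\|e\|_1^2+C\|\eta\|_1^2\le-\tfrac{2c\nu}\tau\|e\|^2+C\|\eta\|_1^2.$$
Integrate, and use $\tilde u-u=e+\eta$. ∎

For evenly spread sensors, meaning $h^d\le C/n$, we have $\tau\le C(n^{-2/d}+G_K/n)$. The hypothesis on $\tau$ therefore holds once $n/G_K$ is large.

### 4.1. Weighted DAS-DEIM

The second inequality of Lemma 5 does not involve $K$. We can exploit it by changing the inner product, as is done for static DEIM in [9].

Assume $K\rho\ge L$. Let $\mathbb D_1g$ be the element of $V_K$ of least $H^1$ norm that agrees with $g$ on $X$. Define $\mathbb P_1g\in W$ by $\langle\mathbb P_1g,Aw\rangle=\langle g,Aw\rangle$ for all $w\in W$. The *weighted estimate* is
$$\tilde u=\mathbb D_1u+w,\qquad \dot w=\mathbb P_1f(\tilde u),\qquad w(0)=\mathbb P_1v_0.\tag{4.2}$$
Like (2.3), it interpolates the observations and does not differentiate them in time.

**Assumption 2.** The map $F$ sends $H^2$ to $H$. For $\|a\|_2,\|b\|_2\le B$ and every trigonometric polynomial $\theta\in H$,
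$$\langle F(a+\theta)-F(a),A\theta\rangle\le\tfrac\nu4\|\theta\|_2^2+C_B\|\theta\|_1^2,\qquad \|F(a)-F(b)\|\le C_B\|a-b\|_2.$$

The second inequality holds in both examples of section 2.1, because $H^2\subset L^\infty$. For the Navier–Stokes equations with $d=2$, the first follows from the periodic identity $\langle\theta\cdot\nabla\theta,A\theta\rangle=0$ and the bound $\|a\cdot\nabla\theta+\theta\cdot\nabla a\|\le CB\|\theta\|_1$.

For the cubic equation with $d=2,3$, we have $p'(a+\theta)\le C-c\theta^2$ and $|p'(a+\theta)-p'(a)|\le C(|\theta|+\theta^2)$. Young's inequality gives
$$\nabla[p(a+\theta)-p(a)]\cdot\nabla\theta\le C|\nabla\theta|^2+C\theta^2|\nabla a|^2.$$
The integral of the right-hand side is at most $C_B\|\theta\|_1^2$, since $H^1\subset L^4$. This gives the first inequality.

**Theorem 4 (Convergence uniformly in the number of modes).** *Suppose that Assumption 2 holds and that $\|u(t)\|_3\le B$ for all $t\ge0$. There is $h_0=h_0(B,\nu,F)>0$ with the following property. If $h\le h_0$ and $K\ge\max\{L/\rho,\sqrt n\}$, then the estimate (4.2) satisfies*
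$$\|\tilde u(t)-u(t)\|_1\le\exp(-c\nu t/h^2)\|v_0-u(0)\|_1+C\sqrt n/K.$$

*Proof.* Put $g=u-P_Ku$ and $\eta_1=(\mathbb D_1+\mathbb P_1-I)u=\mathbb D_1g-g$. By minimality, $\|\mathbb D_1g\|_1\le\|\mathbb Dg\|_1$. Corollary 1 then gives
$$\|\eta_1\|_2\le CK\|\mathbb Dg\|_1+\|g\|_2\le C\sqrt n/K\le C.$$
The error $e=\tilde u-u-\eta_1$ lies in $W$ and satisfies
$$\dot e=\mathbb P_1[f(u+\eta_1+e)-f(u)],\qquad e(0)=\mathbb P_1(v_0-u(0)).$$
Pairing with $Ae$ and using Assumption 2, we obtain
$$\tfrac12\tfrac d{dt}\|e\|_1^2+\tfrac{3\nu}4\|e\|_2^2\le C\|e\|_1^2+C\|\eta_1\|_2\|e\|_2.$$
Lemma 5 gives $\|e\|_1\le Ch\|e\|_2$. For small $h_0$, it follows that
$$\tfrac d{dt}\|e\|_1^2\le-2c\nu h^{-2}\|e\|_1^2+C\|\eta_1\|_2^2.$$
Integration proves both global existence and the estimate. ∎

## 5. Examples

The results of section 3 concern finite times. We now return to the original method (2.3) and give two examples in which the failure is permanent. In both failures the true state is a stationary constant, so $\eta=0$.

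### 5.1. Nagumo equation

Consider $\partial_tu=\nu\Delta u+p(u)$ with $p(s)=s(1-s)(s-\alpha)$ and $0<\alpha<1$. The true state is the stable equilibrium $u\equiv1$. One sensor and the constant mode would recover it exactly.

**Theorem 5 (Permanent failure).** *Let $v_0=0$ and $K\ge4$. There is $C=C(\nu,\alpha)$ such that, for every placement of $n$ sensors,*
$$\|\tilde u(t)-u\|\ge1-C\sqrt{n/G_K}\qquad\text{for all }t\ge0.$$

*Proof.* Take $\psi$ from Lemma 3, and put $\kappa=\|\psi\|_1>0$ and $\theta=\tilde u-\psi\in W$. Since $\tilde u(0)=\mathbb D1=\mathbb D\psi$, we have $\theta(0)=-\mathbb P\psi$. Thus $\|\theta(0)\|\le\kappa$.

Because $0\le\psi\le1$, Taylor expansion of $p$ about $\psi$ gives
$$p(\psi+\theta)\theta\le\psi|\theta|-\alpha\theta^2+4\psi\theta^2+2|\theta|^3.$$
Let $\lambda=\min\{\nu,\alpha\}$. We pair $\dot\theta=\mathbb Pf(\psi+\theta)$ with $\theta$ and use $H^1\subset L^4$ to obtain
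$$\tfrac12\tfrac d{dt}\|\theta\|^2\le-\big(\lambda-C_1\kappa-C_1\|\theta\|\big)\|\theta\|_1^2+(1+\nu)\kappa\|\theta\|_1.$$

Put $\Lambda=4(1+\nu)/\lambda>1$, and suppose that $C_1(1+\Lambda)\kappa\le\lambda/2$. The right-hand side is then negative whenever $\|\theta\|=\Lambda\kappa$. Hence $\|\theta\|<\Lambda\kappa$ and $\|\tilde u\|\le(1+\Lambda)\kappa$ for all time. Lemma 3 gives the claim.

If the condition on $\kappa$ fails, then $n/G_K$ is bounded below, and the claim is trivial for large $C$. ∎

Conversely, by Theorem 3, a sufficiently large number of evenly spread sensors recovers $u$ exponentially fast whenever $G_K\le cn$. The largest usable number of modes in this example is therefore
$$m=\exp(\Theta(n))\quad(d=2),\qquad m=\Theta(n^3)\quad(d=3).$$
No sensor placement algorithm can improve these orders.

### 5.2. Allen–Cahn equation

For $\partial_tu=\nu\Delta u+u-u^3$, the effective gain locates the transition exactly.

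**Theorem 6.** *Let the sensors form uniform grids with $n/G_K\to\gamma\in(0,\infty)$. The following hold for all large $K$.*

1. *If $\nu\gamma>1$ and $\sup_{t\ge0}\|u\|_3<\infty$, then for every initial guess*
$$\|\tilde u(t)-u(t)\|\le\exp(-ct)\|v_0-u(0)\|+C\sup_{s\le t}\|\eta(s)\|_1.$$
2. *If $\nu\gamma<1$ and $u\equiv0$, then there are arbitrarily small initial guesses for which $\tilde u$ does not converge to $u$.*

*Proof.* Let $w_K$ minimize $\|w\|_1^2$ over $w\in W$ with $\|w\|=1$, and call the minimum $\ell_K$. Then $w_K=\ell_KQw_K$, and the norm of $Q$ on $H$ is $1/\ell_K$.

By Lemma 4 and density, $Q\to(A+\gamma)^{-1}$ strongly on $H$. Testing on the constant function gives $\limsup\ell_K\le1+\gamma$. Hence $(w_K)$ is precompact in $H$. Any limit point $(\ell,w)$ of $(\ell_K,w_K)$ satisfies $(A+\gamma)w=\ell w$ with $\|w\|=1$, so $\ell\ge1+\gamma$. We conclude that
$$\min_{w\in W\setminus\{0\}}\frac{\|\nabla w\|^2}{\|w\|^2}\to\gamma.$$

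If $\nu\gamma>1$, then $\nu\|\nabla e\|^2-\|e\|^2\ge c\|e\|_1^2$ on $W$ for large $K$. The derivative of $s-s^3$ is at most one, and $u^\star$ is bounded in $H^1$ by Corollary 1. Thus (2.4) gives
$$\tfrac12\tfrac d{dt}\|e\|^2\le-c\|e\|_1^2+C\|\eta\|_1\|e\|_1,$$
which proves the first statement.

If $u\equiv0$, the kernel ODE is the gradient flow on $W$ of the energy
$$\int\Big(\tfrac\nu2|\nabla w|^2-\tfrac12w^2+\tfrac14w^4\Big).$$
For $\nu\gamma<1$ and large $K$, this energy is negative at all small nonzero multiples of $w_K$. It cannot increase, so trajectories starting there do not tend to zero. ∎

By Table 1, the transition occurs at $\log m\sim4\pi\nu n$ for $d=2$, and at $m\sim\frac43\pi^4\nu^3n^3$ for $d=3$.

## 6. Conclusions

For the equations considered here, the number of modes plays two opposing roles in DAS-DEIM. It reduces the truncation error, but it also weakens the feedback from the sensors. For well separated sensors in the critical regime, this feedback converges to nudging with an explicit gain. In one dimension the $H^1$ norm controls point values, so one-dimensional tests would not reveal the effect. Under Assumption 2, the $H^1$-weighted method removes it in two and three dimensions.

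Several questions remain open. We do not know whether every limit for clustered sensors with $n\asymp G_K$ is a nudging equation. Theorem 1 does not cover incompressible flows, because multiplication by a cutoff does not preserve zero divergence. Finally, we have assumed exact observations, and the sensitivity of the weighted method to noise remains to be studied.
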